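# Choosing a Date Costs log log T: Real-Time Identification in Prediction-Driven Allocation

Claude

*Autonomous unpublished manuscript*

*What a Planner Can Guarantee Before the Best Date Passes*

## Abstract

A planner who does not know a population's risks must learn them from the people it hopes to help, and those people leave while it learns. In the canonical model of noisy warnings and attrition, each period identifies two more risk moments, often too late to use them. We determine what can be guaranteed in real time. Let $T$ be the horizon, and let the budget fraction $\beta\le 1/2$ be at least an inverse power of $T$. The best rule for choosing an allocation date secures, in the worst case, the share

$$(1+o(1))\,\frac{\phi}{1-(1-\phi)^{\log_2\log T}},\qquad \phi=4\beta(1-\beta),$$

of the welfare at the oracle's date. Scarce budgets therefore lose a factor $\log_2\log T$. At a fixed budget, acting immediately is asymptotically minimax. Most of this loss comes from having to name one date. With long horizons and large populations, a distribution-free rule that staggers treatment secures nearly $1-2\beta$ of the stronger, over-time oracle. When per-period risks are small, a watchlist rule secures nearly half, with error terms that do not depend on the budget.

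## 1 Introduction

Early-warning systems direct scarce help toward people at risk. Consider a school district with a few hundred tutoring places and a new cohort of students. Each month of attendance records shows more clearly who is struggling and how risk is spread across the cohort. Each month, some students also drop out. The district must decide when to act on this cohort, using only what this cohort has revealed so far.

Shirali, Procaccia, and Abebe [2] study the decision when the risk distribution is known. AlHamidi, Khanbayov, Serpedin, and Kurban [1] remove that assumption and show that $t$ periods identify exactly $2t-1$ moments. In most of their identified cases, the best date precedes the end of observation. Their regret floor concerns a fixed observation length, and their procedures recommend dates for a future population. This leaves open how well a planner can serve the population it is observing.

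We answer that question with an asymptotically exact minimax value. We then ask whether the loss comes from missing information alone or also from the form of the decision.

> **Key point.** Waiting $t$ periods lets a planner evaluate nearly $t^2$ periods. A horizon $T$ therefore contains about $\log_2\log T$ separate gambles, and a single date can take only one. Treating individuals as they warn avoids the choice.

Our contributions are:

1. **The exact price of choosing a date.** We prove matching bounds over all randomized real-time rules and all risk distributions, uniformly over polynomially small budgets.
2. **Two extremes.** At a fixed budget and long horizons, no rule improves on immediate action in the worst case. At a fixed horizon and vanishing budgets, no rule improves on a random date.
3. **Recovery by staggering.** Two finite-population rules approximate the over-time oracle within factors that do not depend on the horizon.

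## 2 Related work

**Identification and allocation timing.** We use the model of [2], and the moment characterization and knapsack formulas of [1]. The regret floor in [1] compares two populations at one observation length, and its largest exhibited value is 6.34%. We nest many populations across observation lengths, obtain relative regret approaching one, and attain the resulting bound. The over-time algorithm of [2] takes the distribution as input. Its optimum is our second benchmark.

**Extrapolation from short records.** Polynomials of degree about $\sqrt a$ approximate $x^a$ [3, 4]. Zhang, Wen, and Chen [5] combine this fact with Markov's inequality to show that $t$ binomial trials support forecasts up to about $t^2$ trials. They also give the finite-sample limit, which parallels unseen-species prediction [6]. The quadratic scale is therefore known. Our setting requires an error that is small relative to an unknown and possibly tiny welfare, and a decision that is made before the forecast is complete.

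**Online decisions under ambiguity.** Hedging against prices that rise and then collapse comes from time-series search [7]. Moment matching has been used to limit pricing and stopping rules when all moments are disclosed in advance [8]. Here moments arrive over time, and even the current payoff may be unidentified. In [7], splitting the budget is no stronger than randomizing the date. In our model the two differ by an unbounded factor.

## 3 Problem Setup

We use the canonical model of [1], with signal exponent $\gamma=1$. Each individual has a fixed risk $p\sim\mathcal P$ on $[0,1]$, and we write $q=1-p$. In each period, an active individual warns with probability $p$ and then, if untreated, fails with probability $p$. Individuals are independent, and all draws are independent given risks.

Let $Y_t$ count warnings through period $t$. Let $F$ be the period of untreated failure, with $F=T$ if none occurs in periods $1,\dots,T-1$. An individual is active at date $t$ if $F\ge t$. Treatment at date $t$ *saves* the individual if $t\le F<T$. The budget covers $B=\beta N$ of the $N$ individuals.

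**Single-date allocation.** At date $r$, the planner treats active individuals in descending order of $Y_r$, uniformly within ties, up to mass $\beta$. For $r<s\le T$, define

$$W^{r,s}=\Pr(\text{selected at }r,\ r\le F<s),\qquad W^r=W^{r,T},\qquad W^\star=\max_{r<T}W^r .$$

Thus $W^r$ is the mean-field welfare of [1], and $W^{r,s}$ is the part realized before $s$.

By [1, Lemma 1], the law of the records at date $t$ determines the moments of $\mathcal P$ through degree $2t-1$ and depends on nothing else. Let $\mathcal M_t$ be the set of distributions sharing those moments. A *real-time rule* is a date $\hat t<T$ such that each event $\{\hat t\le t\}$ depends only on those moments and an independent random seed. The best guarantee is

$$\rho(T,\beta)=\sup_{\hat t}\ \inf_{\mathcal P:\,W^\star>0}\ \frac{\mathbb E\,W^{\hat t}(\mathcal P)}{W^\star(\mathcal P)} .$$

The minimax relative regret is $1-\rho$. We call $W^t/W^\star$ the *efficiency* of date $t$.

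**Staggered allocation.** A *plan* is a randomized stopping time $\sigma\in\{1,\dots,T-1,\infty\}$ of one individual's warnings. Its cost is $\Pr(\sigma\le F)$ and its value is $\Pr(\sigma\le F<T)$. Let $\mathrm{OPT}$ be the largest value at cost at most $\beta$. Then $W^\star\le\mathrm{OPT}\le\beta$.

$\mathrm{OPT}$ also bounds the expected fraction saved by any finite-population policy that knows $\mathcal P$. To a uniformly chosen individual, such a policy is a plan whose seed includes everyone else's draws.

## 4 Information and the Price of Acting in Real Time

Write $L=\log_2\log T$, and set

$$\phi=\phi(\beta)=\begin{cases}4\beta(1-\beta),&\beta\le 1/2,\\ 1,&\beta\ge1/2,\end{cases}\qquad \Gamma(x)=\frac{\phi}{1-(1-\phi)^x}.$$

The rules are described in Section 5. Proofs appear in Appendices A and B.

### 4.1 What waiting forecasts.

**Lemma 1 (Look-ahead).** *Fix an integer $K\ge1$ and $\alpha\in(1,2)$, and let $t$ be sufficiently large in terms of $K$ and $\alpha$. Suppose that, at date $\lfloor t/2\rfloor$, the active mass with at least $K$ warnings is at most $\beta$. Then for every $Q\in\mathcal M_t$ and $t\le r<s\le\min\{T,2t^\alpha\}$,*

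$$|W^{r,s}(Q)-W^{r,s}(\mathcal P)|\le W^\star(\mathcal P)/t .$$

The error is relative, so the lemma applies however few people are at risk. Its hypothesis is observable.

### 4.2 What acting at once secures.

**Proposition 2 (Immediate action).** *For every $\mathcal P$, $T\ge2$, and $\beta\in(0,1]$,*

$$W^1\ge\min\Big\{\phi,\ 1-\frac1{\beta T}\Big\}\,W^\star .$$

To interpret $\phi$, consider a small group with small risk among riskless people. Immediate action reaches a fraction $\beta$ of the group. For $\beta\le1/2$, the best date reaches $1/(4(1-\beta))$.

### 4.3 The value of choosing a date.

**Theorem 3 (Minimax value).** *Fix $A>0$. As $T\to\infty$, uniformly over $T^{-A}\le\beta\le1$,*

$$\rho(T,\beta)=(1+o(1))\,\Gamma(\log_2\log T).$$

*For any fixed $\bar p\in(0,1]$, the upper bound holds even over populations supported on $[0,\bar p]$ with $W^\star\ge\beta T^{-o(1)}$. It also holds for dates chosen in real time from any finite number of records.*

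If $\beta L\to0$, then $\rho\sim1/\log_2\log T$. If $\beta L\to\infty$, then $\rho\sim\phi$ and date 1 is asymptotically minimax. In particular, for fixed $\beta\le1/2$, the minimax relative regret tends to $(1-2\beta)^2$.

Some restriction on the budget is necessary.

**Proposition 4 (Extreme scarcity).** *For every $T\ge2$, $\ \lim_{\beta\to0}\rho(T,\beta)=1/(T-1)$.*

A uniformly random date attains this value without using any data.

### 4.4 What staggering recovers.

**Theorem 5 (Staggered allocation).** *Fix $\varepsilon\in(0,1/10)$. The following rules do not know $\mathcal P$, observe only the $N$ individuals being served, and never treat more than $B$ of them. Let $\mathrm{ALG}$ be the expected fraction saved.*

*(a) For every $\mathcal P$ on $[0,1]$, the first-warning rule satisfies*

$$\mathrm{ALG}\ge(1-2\beta-4\varepsilon)\,\mathrm{OPT}-C(N^{-c}+e^{-cT}),$$

*where $c,C>0$ depend only on $\varepsilon$ and $\beta$.*

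*(b) For every $\bar p<1$ and every $\mathcal P$ on $[0,\bar p]$, the watchlist rule satisfies*

$$\mathrm{ALG}\ge\Big(\frac{1-\bar p}{2-\bar p}-2\varepsilon\Big)\,\mathrm{OPT}-C(N^{-c}+e^{-cT}),$$

*where $c,C>0$ depend only on $\varepsilon$.*

At a small fixed budget and in the long-horizon limit, the best single-date guarantee is about $4\beta$. Staggering raises it to about $1-2\beta$, against a stronger oracle. The sampling term does not grow with $T$. The additive terms are negligible on the hard populations of Theorem 3 once $N$ is a large power of $T$.

## 5 Methodology

### 5.1 Choosing one date

If $\beta\ge L^{-1/2}$, act at date 1. Otherwise, fix $\alpha\in(3/2,2)$ and set $\eta=L^{-1/4}$. Let $K$ be the least positive integer with $T^{-K/12}\le\beta$. Let $M$ be the largest integer with $T^{\alpha^{-M}}\ge L^{1/8}$, and define

$$t_j=\big\lceil T^{\alpha^{\,j-M-1}}\big\rceil,\qquad j=1,\dots,M+1 .$$

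Thus $t_{M+1}=T$. Choose one of the following rules with probability proportional to its weight.

- **Block $j\le M$**, with weight $\pi_j=\Gamma(M)(1-\phi)^{j-1}$. At date $t_j$, pick any $Q\in\mathcal M_{t_j}$. Act at a date $r_j\in[t_j,t_{j+1})$ maximizing $W^{r,t_{j+1}}(Q)$.
- **Fixed date $t<t_1$**, each with weight $2\Gamma(M)$.
- **Alarm**, with weight $2\Gamma(M)/\eta$. Act at the first $t\le T^{2/3}$ with $\Pr(Y_t\ge K,F\ge t)>\eta\beta$, or at $T-1$ if there is none.

Each block rule maximizes only the part of welfare that it can forecast.

### 5.2 Staggering treatment

Both rules leave a holdout of $n=\lceil\sqrt N\rceil$ individuals untreated. At date $\tau=\lfloor\theta T\rfloor$ they fit a distribution $\hat{\mathcal P}$ to the holdout, as in Lemma 6. Treatment requests are served in order while the budget lasts, with the first phase taking precedence.

**First-warning rule.** Take $\theta=\varepsilon\beta/(2\log(1/\varepsilon))$. Through date $\tau$, treat each active individual at their first warning. Let $\hat a$ be the fraction of the holdout that this would have treated. For those with no warning through $\tau$, follow the best plan under $\hat{\mathcal P}$ that treats only such individuals, has $\sigma\ge\tau$, and costs at most $(\beta-\hat a)_+$.

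**Watchlist rule.** Take $\theta=\varepsilon/(2\log(1/\varepsilon))$ and start with an empty list. At each date $t\le\tau$, treat the listed individuals who are still active and have just warned. Then replace the list by the $B$ active untreated individuals with the most warnings, or by all of them if fewer remain. This phase treats at most $\lfloor B/2\rfloor$ people. At date $\tau$, compute the best plan under $\hat{\mathcal P}$ with $\sigma\ge\tau$ and cost at most $\beta$. Apply it to each untreated individual independently with probability $1/2$.

## 6 Conclusion

Two moments per period let a planner look nearly quadratically far ahead. This fixes the worst-case cost of choosing one date in real time, including its leading constant. A planner who may stagger treatment can use fresh warnings to serve urgent cases and postpone forecasting until a forecast is reliable.

The results have limits. Theorem 3 converges slowly and is not a numerical guide at short horizons. Its attaining rule uses exact moments. We do not determine the value for budgets between those of Theorem 3 and Proposition 4, and we do not claim that the constants in Theorem 5 are optimal. The exponent $c$ in part (a) shrinks with $\beta$. All results assume fixed risks and $\gamma=1$.

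## Appendix A: Model details and single-date proofs

### A.1 Welfare and approximation

At date $r$, the cohort with $k$ warnings has kernel $\ell_{r,k}=\binom rkp^kq^{2r-1-k}$. Its mass is $n_k=\mathbb E\ell_{r,k}$, and its value before $s$ is $v_k=\mathbb E[(1-q^{s-r})\ell_{r,k}]$. An active individual's posterior depends only on $Y_r$ and increases with $Y_r$ in likelihood-ratio order. As in [1], this gives two facts.

**(W1)** Among randomized selections based on warnings through $r$, with active mass at most $\beta$, ranking maximizes $\Pr(\text{selected},\,r\le F<s)$ for every $s$. In particular, $W^1\ge\beta\Pr(F<T)$.

**(W2)** By knapsack duality, $W^{r,s}=\min_{0\le\lambda\le1}\{\lambda\beta+\sum_k(v_k-\lambda n_k)_+\}$. Hence $W^{r,s}$ is 1-Lipschitz in $(n_k,v_k)_k$ for the $\ell^1$ norm.

We also use the following form of monomial approximation [3, 4].

**(P)** For integers $a,d\ge1$, some polynomial of degree at most $d$ is within $2e^{-d^2/(2a)}$ of $x^a$ on $[0,1]$, and its coefficients have absolute sum at most $3^d$.

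Indeed, $x^a=\mathbb E\,\mathsf T_{|Z|}(x)$, where $\mathsf T_i$ is the Chebyshev polynomial and $Z$ is a sum of $a$ random signs. Discard $|Z|>d$ and apply Hoeffding's inequality. The Chebyshev recurrence bounds the coefficients.

Finally, for $x\ge1$ we have $1-x\phi\le(1-\phi)^x\le1/(1+x\phi)$. Together with concavity of $1-(1-\phi)^x$, this gives

$$1/x\le\Gamma(x)\le\phi+1/x,\qquad x\,\Gamma(x)\text{ is nondecreasing.}\tag{1}$$

### A.2 Look-ahead

**Proof of Lemma 1.** Put $h=\lfloor t/2\rfloor$ and $J=\lceil\log^2t\rceil$, with $t$ large enough that $K<J\le h$. Let $\omega=p^{K+1}q^{h-1}$. Its mean $\Omega$ is the same under $\mathcal P$ and $Q$. It equals the probability of warning in each of the first $K$ periods and having $F=h$. By hypothesis, all such individuals are selected at date $h$. Hence $\Omega\le W^\star(\mathcal P)$.

*Counts up to $J$.* For integers $0\le a\le2s$, let

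$$g_k(a)=\int p^kq^{h-1+a}\,d(\mathcal P-Q).$$

If $K<k\le J$, approximate $q^a$ by (P) with $d=t$. The resulting integrand has degree at most $2t-1$, so its integral vanishes. Since $p^kq^{h-1}\le\omega$, we get $|g_k(a)|\le4\Omega e^{-t^2/(4s)}$.

If $k\le K$, then $g_k(0)=0$ and $g_k(a)-g_k(a+1)=g_{k+1}(a)$. Downward induction on $k$ gives

$$|g_k(a)|\le4\Omega(2s)^{K+1}e^{-t^2/(4s)}\qquad(0\le k\le J).$$

The difference in $n_k$ is $\binom rk g_k(2r-k-h)$. The difference in $v_k$ is this quantity minus $\binom rkg_k(r+s-k-h)$. Here $\binom rk\le s^J$.

*Counts above $J$.* Use $\mathbf 1\{Y_r>J\}\le\binom{Y_r}{K+1}(3/2)^{Y_r-J}$. Taking binomial expectations and using $r-h\ge r/2$,

$$\sum_{k>J}\ell_{r,k}\le q^{r-1}(2/3)^J(3rp/2)^{K+1}e^{rp/2}\le(2/3)^J(2s)^{K+1}\omega .$$

Since $v_k\le n_k$, (W2) bounds the welfare difference by

$$\Omega(2s)^{K+1}\Big[12(J+1)s^Je^{-t^2/(4s)}+4(2/3)^J\Big].$$

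Because $s\le2t^\alpha$ with $\alpha<2$, this is at most $\Omega/t$ for large $t$. ∎

### A.3 Immediate action

**Proof of Proposition 2.** Let $a=\mathbb Ep$, $u=1-q^{T-1}$, and $\mu=\mathbb Eu$. We may assume $\mu>0$. If $a\ge\beta$, date 1 treats only warned individuals. Since $pq^{T-1}\le1/T$,

$$W^1=\beta\,\mathbb E[pu]/a\ge\beta\big(1-1/(\beta T)\big),$$

and the claim follows from $W^\star\le\beta$.

Otherwise, date 1 spends exactly $\beta$ on all warned individuals and a fraction $f>0$ of the rest. Fix $s\ge2$.

Suppose date $s$ treats at least a fraction $f$ of its zero-warning cohort. Then it spends at least as much as date 1 on individuals with $F=T$. Welfare is total spending minus that amount, so $W^s\le W^1$.

In the remaining case, $W^s\le\mathbb E[u\psi]$, where $\psi(p)=q^{s-1}(1-(1-f)q^s)$. Put

$$b(p)=1-(1-f)q,\qquad H(b)=\max_{0\le z\le1}z(1-(1-b)z)=b/\phi(b).$$

Then $\psi(p)\le H(b(p))$, and the right side is nondecreasing in $p$. With $D=(1-f)(2s-1)q^s$,

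$$\psi'=q^{s-2}(D-s+1),\qquad \psi''=(s-1)q^{s-3}(s-2-2D).$$

So $\psi$ is increasing and concave on an initial interval, possibly empty, and nonincreasing afterward. Its running maximum $\tilde\psi$ is therefore concave, and $\tilde\psi\le H\circ b$.

Let $\bar a=\mathbb E[pu]/\mu$. Then $W^1=\mu\,b(\bar a)$, so $b(\bar a)\ge\beta$ by (W1). Jensen's inequality under the measure $u\,d\mathcal P/\mu$ gives

$$W^s\le\mu\,\tilde\psi(\bar a)\le\mu H(b(\bar a))=\frac{W^1}{\phi(b(\bar a))}\le\frac{W^1}{\phi(\beta)}.\qquad∎$$

### A.4 Attaining the value

**Proof of Theorem 3, lower bound.** If $\beta\ge L^{-1/2}$, then $(1-\phi)^L\le e^{-\sqrt L}$. Hence $\Gamma(L)\sim\phi$, and Proposition 2 suffices.

Otherwise use the rule of Section 5.1, and write $\Gamma=\Gamma(M)$. For large $T$,

$$K\le12A+1,\qquad M\sim L/\log_2\alpha,\qquad L^{1/8}\le t_1\le L^{1/4}+1,\qquad t_M\le T^{2/3}.$$

Also $t_{j+1}\le2t_j^\alpha$, $\max_jt_j/t_{j+1}\to0$, and $\sum_j1/t_j\to0$.

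The block weights sum to one. By (1), $\Gamma=O(L^{-1/2})$, so the other weights sum to $O(L^{-1/4})$. It suffices to show that the weighted sum of welfares is at least $(1-o(1))\Gamma W^\star$. Indeed, (1) gives $\Gamma\ge(\log_2\alpha-o(1))\Gamma(L)$, and $\alpha$ can be taken arbitrarily close to 2.

*Step 1: exceptional cases.* Let $t^\star$ be an optimal date. If $t^\star<t_1$, that fixed date suffices. If $\Pr(F<T)\ge1/2$, then $W^1\ge\beta/2$ and date 1 suffices.

Suppose the alarm fires at $t\le T^{2/3}$. Individuals with $p\le T^{-5/6}$ and $Y_t\ge K$ have mass at most $T^{-K/6}\le\beta T^{-1/12}=o(\eta\beta)$. An active individual with larger risk fails before $T$ with probability $1-o(1)$. Select a random mass $\eta\beta$ of the active individuals with $Y_t\ge K$. By (W1), $W^t\ge\eta\beta/2$, so the alarm rule suffices.

Assume now that none of these cases occurs. The active mass at $t^\star$ is at least $1/2$, so that date treats at most a fraction $2\beta$ of its zero-warning cohort.

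*Step 2: each block secures its own failures.* Let

$$d_j=\Pr(\text{active and selected at }t^\star,\ t_j\le F<t_{j+1}),$$

so that $\sum_jd_j=W^\star$. If $t^\star\ge t_{j+1}$, then $d_j=0$. Otherwise, keep the selection made at $t^\star$ and postpone treatment to $r=\max\{t^\star,t_j\}$. By (W1), $d_j\le W^{r,t_{j+1}}$.

Lemma 1 applies at $t_j$ because no alarm fires. Using it twice,

$$W^{r_j,t_{j+1}}\ge d_j-2W^\star/t_j.\tag{2}$$

The weighted errors sum to $o(\Gamma W^\star)$. If $K>1$, then $\beta<T^{-1/12}$, every $\pi_j$ equals $(1-o(1))\Gamma$, and we are done.

*Step 3: each block also secures some later failures.* Let $K=1$ and $\mu_j=\Pr(t_j\le F<T)$. For $j<M$, the warned mass at $r_j$ is at most $\eta\beta$. Every active individual is then selected with probability at least $(1-\eta)\beta$, so

$$W^{r_j}\ge W^{r_j,t_{j+1}}+(1-\eta)\beta\mu_{j+1}.\tag{3}$$

Next fix $j<M$ and put $s=\max\{t^\star,t_{j+1}\}$. Given $p$ and survival, selection at $t^\star$ has probability at most $2\beta+1-q^s$. Moreover,

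$$\Pr(s\le F<T\mid p)\le q^{s-t_j}\Pr(t_j\le F<T\mid p),$$

$$(1-q^s)q^{s-t_j}\le(1-q^{s-t_j})q^{s-t_j}+t_jp\,q^{s-t_j}\le\frac14+\frac{t_j}{s-t_j}.$$

Therefore $\sum_{i>j}d_i\le(1/4+o(1))\mu_j$, uniformly in $j$. Combining this with (2), (3), and $\phi\le4\beta$,

$$\sum_j\pi_jW^{r_j}\ge(1-o(1))\sum_id_i\Big(\pi_i+\phi\sum_{j\le i-2}\pi_j\Big)-o(\Gamma W^\star).$$

The weights satisfy $\pi_i+\phi\sum_{j<i}\pi_j=\Gamma$. The omitted term $\phi\pi_{i-1}$ is $o(\Gamma)$, which proves the claim. ∎

### A.5 Nested indistinguishable populations

**Proof of Theorem 3, upper bound.** The bound is trivial for $\beta\ge1/2$, so assume $\beta<1/2$. We now use the symbols $M$ and $t_j$ for a different sequence. Set $\delta=L^{-2}$, $M=\lfloor L-2\log_2L\rfloor$, and $t_0=1$. For $1\le j\le M$, let

$$x_j=\frac{\bar p\,\delta^{M+1}}{8t_{j-1}^2},\qquad t_j=\Big\lceil\frac1{\delta x_j}\Big\rceil,\qquad w_j=\beta\delta^{M+1-j}.$$

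With $R=16/(\bar p\,\delta^{M+2})$, we have $Rt_j\le(Rt_{j-1})^2$. Thus $\log t_M\le2^M\log R=o(\log T)$, and $t_M<T$ for large $T$.

*Construction.* Write $[x]$ for the point mass at $x$. Markov's inequality [9] states that $\|g'\|_\infty\le(2d^2/\bar p)\|g\|_\infty$ on $[0,\bar p]$ for polynomials of degree at most $d$. So the functional $g\mapsto g(x_j)-g(0)$ has norm at most $\delta^{M+1}$ on polynomials of degree at most $2t_{j-1}$. By the Hahn–Banach and Riesz theorems, a signed measure $\xi_j$ on $[0,\bar p]$ represents it, with $\|\xi_j\|\le\delta^{M+1}$.

Let $\nu=\sum_{i\le M}w_i|\xi_i|$, so that $\|\nu\|\le2\delta^2w_1$. Define

$$\mathcal P_j=(1-\|\nu\|)[0]+\nu+\sum_{i\le j}w_i\big([x_i]-[0]-\xi_i\big).$$

Each $\mathcal P_j$ is a probability measure, and it agrees with $\mathcal P_M$ through degree $2t_j$.

*Welfare.* Away from zero, $\mathcal P_j$ consists of mass $w_j\le\beta\delta$ at $x_j$ and further mass $O(\delta w_j)$. Every date therefore treats all warned individuals and a fraction $\beta+O(\delta)$ of the rest. With $z=(1-x_j)^t$,

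$$W^t(\mathcal P_j)/w_j=z\big(1-(1-\beta)z\big)\big(1-(1-x_j)^{T-t}\big)+O(\delta).$$

Some $t\le1/x_j$ puts $z$ within $x_j$ of $1/(2(1-\beta))$. At that date the last factor is $1-O(\delta)$, because $T>t_j$. Hence

$$W^\star(\mathcal P_j)/w_j=\frac1{4(1-\beta)}+O(\delta),$$

and in particular $W^\star\ge\beta T^{-o(1)}$. Dates $t\le t_{j-1}$ have $z\ge1-\delta$, so their efficiency is at most $\phi+O(\delta)$. Dates $t>t_j$ have $z\le\delta$, so their efficiency is $O(\delta)$.

*Hedging.* Fix a rule, and let $S_i$ be the probability that $\hat t\le t_i$ under $\mathcal P_M$. For $i\le j$, this probability is the same under $\mathcal P_j$. That remains true for rules based on finite samples, because the record laws agree through date $t_j$. Expected efficiency under $\mathcal P_j$ is thus at most

$$S_j-(1-\phi)S_{j-1}+O(\delta).$$

Average over $j$ with weights $\Gamma(M)(1-\phi)^{M-j}$, which sum to one. The sum telescopes to at most $\Gamma(M)+O(\delta)$. By (1), this is at most $(1+o(1))\Gamma(L)$. ∎

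### A.6 Extreme scarcity

**Proof of Proposition 4.** A uniform date gives $\rho\ge1/(T-1)$.

For the converse, let $\chi_s=p^sq^{s-1}$ be the top cohort's kernel at date $s$. The polynomials $1,\chi_1,p\chi_1,\chi_2,p\chi_2,\dots$ have degrees $0,1,2,\dots$. For large $\lambda$, set $x_t=\lambda^{2t-2T}$ and $c_s=\lambda^{s^2-2Ts}$. Consider the measure

$$\sum_{t=1}^{T-1}\lambda^{-t^2}\big(a_t[x_t]+\lambda^{-1}x_tb_t[1-x_t]\big),$$

with the remaining mass placed at zero.

We have $\lambda^{-t^2}x_t^s=c_s\lambda^{-(s-t)^2}$ and $x_t\le\lambda^{-2}$. Hence the linear map

$$(a_t,b_t)_{t<T}\longmapsto\big(\mathbb E\chi_s/c_s,\ \lambda\,\mathbb E[p\chi_s]/c_s\big)_{s<T}$$

tends to the identity as $\lambda\to\infty$. Any finite family of positive target vectors is therefore realized by probability measures for one large $\lambda$.

Fix $D>1$. Choose $\mathcal P_j$ with target $(1,D^s)$ for $s\le j$ and $(1,1)$ for $s>j$. It agrees with $\mathcal P_{T-1}$ through degree $2j$.

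If $\beta\le\min_sc_s$, every date treats only its top cohort. Since $p\le1-q^{T-s}\le Tp$, the welfare $W^s$ lies between $1$ and $T$ times $\beta\,\mathbb E[p\chi_s]/\mathbb E\chi_s$. Under $\mathcal P_j$, every date other than $j$ thus has efficiency at most $T/D$.

The probability that $\hat t=j$ is the same under $\mathcal P_j$ and $\mathcal P_{T-1}$, so it is at most $1/(T-1)$ for some $j$. Therefore $\limsup_{\beta\to0}\rho\le1/(T-1)+T/D$. Let $D\to\infty$. ∎

## Appendix B: Proofs for staggered allocation

By enlarging $C$, we may assume that $N$ and $T$ exceed any constants depending on the permitted parameters.

### B.1 Forecasting from a holdout

**Lemma 6.** *Fix $\theta\in(0,1/2]$ and let $\tau=\lfloor\theta T\rfloor$. From $n$ untreated records through date $\tau$, one can fit $\hat{\mathcal P}$ with the following property. With probability at least $1-2e^{-\sqrt n/2}$, the cost and the value of every plan $\sigma\ge\tau$ differ between $\mathcal P$ and $\hat{\mathcal P}$ by at most $C(n^{-c}+e^{-cT})$. The constants depend only on $\theta$.*

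**Proof.** Let $h=\lfloor\tau/2\rfloor\ge\theta T/4$. The events $\{Y_h=k,F\ge h+a\}$, for $0\le k,a\le h$, are observed by date $\tau$. Let $\hat{\mathcal P}$ minimize the largest discrepancy from their empirical frequencies.

These events are intervals in the lexicographic order on $(Y_h,F)$. An empirical distribution function has uniform error above $x$ with probability at most $2e^{-2nx^2}$ [10]. Take $x=n^{-1/4}/2$ and define

$$g_k(a)=\binom hk\int p^kq^{2h-1-k+a}\,d(\mathcal P-\hat{\mathcal P}).$$

With the stated probability, $|g_k(a)|\le2n^{-1/4}$ for all $k,a\le h$.

*Extrapolation.* Put $d=\min\{h-1,\lfloor(\log n)/8\rfloor\}$ and $b=\lfloor h/(d+1)\rfloor\ge h/(4d)$. Write any $a\le2T$ as $a_0+ba'$ with $0\le a_0<b$, so that $a'\le8Td/h$. If $a'\ge1$, apply (P) to $(q^b)^{a'}$. All exponents $a_0+bi$ with $i\le d$ are at most $h$. Hence, for all $a\le 2T$,

$$|g_k(a)|\le\zeta:=2\cdot3^dn^{-1/4}+4e^{-dh/(16T)}\le C(n^{-c}+e^{-cT}).$$

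We may assume $\zeta<1$.

*Complete records.* A complete record consists of $F$ and the warnings through $\min\{F,T-1\}$. Let $k$ count its warnings, plus one if $F<T$. If $F\ge\tau$ and $k\le h$, its probabilities under the two distributions differ by $g_k(a)/\binom hk$ for some $0\le a\le2T$.

At most $2\binom Tk$ records have a given $k$, and $\binom Tk/\binom hk\le\Lambda^k$ with $\Lambda=eT/h$. After any warning, another precedes failure with probability at most $q/(1+q)\le1/2$. So records with $k>J$ have probability at most $2^{1-J}$ under either distribution.

For $J\le h$, the two laws on records with $F\ge\tau$ are thus within $4\Lambda^J\zeta+2^{2-J}$ in $\ell^1$. Choose $J=\lfloor\log(1/\zeta)/\log(2\Lambda)\rfloor$, which is at most $h$. The distance is then at most $16\,\zeta^{\log2/\log(2\Lambda)}$. The cost and value of a plan $\sigma\ge\tau$ are means of $[0,1]$-valued functions supported on these records. ∎

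### B.2 Fast and slow individuals

Write $\Delta=N^{-c}+e^{-cT}$, with $c\le1/8$ small enough to cover Lemma 6. Removing the holdout changes per-capita quantities by $O(\Delta)$. Fix an optimal plan $\sigma^\star$.

Call an individual *fast* if $p\ge p_0:=2\log(1/\varepsilon)/T$, and *slow* otherwise. We have $\tau p_0\le\varepsilon\beta$ for the first-warning rule and $\tau p_0\le\varepsilon$ for the watchlist rule.

**(F)** A fast individual treated by date $\tau$ is saved with probability at least $1-e^{-p_0T/2}=1-\varepsilon$.

**(S)** Slow individuals with $F<\tau$ contribute at most $2\varepsilon\,\mathrm{OPT}$ to the value of $\sigma^\star$.

To prove (S), consider a slow individual treated before $\tau$. Then $F<\tau$ has conditional probability at most $\tau p$. By concavity, $F<T$ has conditional probability at least $1-e^{-pT/2}\ge(1-\varepsilon)p/p_0$. The ratio is at most $2\varepsilon$.

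In each class of plans used below, the best value is a concave, nondecreasing function of the budget, because plans can be mixed. It vanishes at zero and never exceeds the budget, so it is 1-Lipschitz. By Lemma 6, a fitted plan is therefore within $O(\Delta)$ of being both feasible and optimal in its class, except with probability $O(\Delta)$.

### B.3 The first-warning rule

**Proof of Theorem 5(a).** We may assume $\beta<1/2$. Let $S$ be the first warning time, and partition individuals into

$$E_1=\{S\le\min(F,\tau)\},\quad E_2=\{F<\min(S,\tau)\},\quad E_3=\{S>\tau,\ F\ge\tau\}.$$

Let $a=\Pr(E_1)$. The slow part of $E_1$ has mass at most $\tau p_0\le\varepsilon\beta$.

If $a\ge\beta$, the first phase treats $B-O(\sqrt N)$ people in expectation. By (F), $\mathrm{ALG}\ge(1-\varepsilon)^2\beta-O(\Delta)$, which suffices.

Now let $a<\beta$, and put $v=\Pr(E_1,F<T)$. By (F), $a-v\le2\varepsilon\beta$. Let $U(b)$ be the best value, at cost at most $b$, of a plan $\sigma\ge\tau$ that treats only $E_3$.

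Except with probability $O(\Delta)$, we have $|\hat a-a|=O(\Delta)$. Given such a holdout and the conclusion of Lemma 6, requests are independent across individuals and have probability at most $\beta+O(\Delta)$. The expected number refused is $O(\Delta N)$. Therefore

$$\mathrm{ALG}\ge V-O(\Delta),\qquad V:=v+U(\beta-a).$$

Let $O_i$ be the value of $\sigma^\star$ on $E_i$.

*Groups $E_1$ and $E_3$.* Clearly $O_1\le v$. Restrict $\sigma^\star$ to $E_3$ and postpone it to $\tau$. This preserves the value $O_3$ and costs at most $\beta-O_1$, so $O_3\le U(\beta-O_1)$.

Define $\Psi(b)=b$ for $b\le v$ and $\Psi(b)=v+U(b-v)$ for $b\ge v$. This function is concave and nondecreasing, with $\Psi(0)=0$. Since $U$ is 1-Lipschitz, $\Psi(\beta)\ge O_1+U(\beta-O_1)$. Hence

$$V=\Psi(\beta-(a-v))\ge(1-2\varepsilon)\Psi(\beta)\ge(1-2\varepsilon)(O_1+O_3).$$

*Group $E_2$.* Let $f$ be the probability that $\sigma^\star$ stops before $\tau$ on the sequence with no warnings. Warning and failure draws have the same law, so $\Pr(E_2\mid p)\le\Pr(E_1\mid p)$. Hence $\Pr(E_3)\ge1-2\beta$, and the budget forces $f\le\beta/(1-2\beta)$.

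The same comparison and (F) bound the fast part of $O_2$ by $fv/(1-\varepsilon)\le fV/(1-\varepsilon)$. The slow part is bounded by (S).

Adding the groups gives $(1-2\varepsilon)\mathrm{OPT}\le(1+f)V/(1-2\varepsilon)$. Since $1/(1+f)\ge1-2\beta$, we obtain $V\ge(1-2\beta-4\varepsilon)\mathrm{OPT}$. ∎

### B.4 The watchlist rule

**Proof of Theorem 5(b).** Put $\kappa=(1-\bar p)/(2-\bar p)\le1/2$. Write $X\gtrsim X'$ if $X\ge X'-O(\Delta N)$ outside an event of probability $O(\Delta)$.

Each count below is at most $N$ and grows, at each step, by a sum of conditionally independent indicators. It differs from the sum of its conditional means by a martingale with second moment at most $N$. By Chebyshev's inequality, that difference exceeds $N^{3/4}$ with probability at most $N^{-1/2}$. Inequalities between sums of conditional means therefore pass to the counts in the sense of $\gtrsim$.

Run the first phase without its cap, and define:

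- $X$, the number of fast individuals treated;
- $X_e$ and $X_l$, the numbers of treated individuals with $F<\tau$ and with $\tau\le F<T$;
- $Z$, the number of fast individuals who fail before $\tau$ while listed.

Let $O_e=\Pr(\sigma^\star\le F<\tau)$ and $O_l=\mathrm{OPT}-O_e$.

*Step 1: warnings match failures.* Condition on all risks. An individual listed at date $t<\tau$ fails in that period with probability $p$, and is treated at $t+1$ with probability $qp$. Hence

$$X\gtrsim(1-\bar p)Z.\tag{4}$$

Similarly, the number of slow individuals treated is $\lesssim B\tau p_0\le\varepsilon B$. The rule never uses an individual's draws after treatment, so (F) gives

$$X_e+X_l\gtrsim(1-\varepsilon)X.\tag{5}$$

*Step 2: the list dominates the oracle's choices.* Run $\sigma^\star$ hypothetically on the same individuals and draws, with independent seeds, and stop it after $B$ treatments. Its expected demand is at most $B$. By (S) and binomial concentration, it saves $\gtrsim N(O_e-2\varepsilon\,\mathrm{OPT})$ fast individuals with $F<\tau$. Let $Z'$ count those among them whom our rule has not treated by date $F$. The others are counted in $X_e$.

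At date $t$, condition on the seeds, the warnings through $t$, the untreated failure times below $t$, and the risks of individuals with $F<t$. The remaining risks are independent. The probability of being fast and failing at $t$ is

$$\mathbb E[p\,\mathbf 1\{p\ge p_0\}\mid Y_t,\ F\ge t],$$

which is nondecreasing in $Y_t$. The list maximizes its sum over all sets of at most $B$ active individuals untreated by our rule. Those among them whom the oracle has already chosen form one such set. Thus $Z\gtrsim Z'$, and

$$X_e+Z\gtrsim N(O_e-2\varepsilon\,\mathrm{OPT}).\tag{6}$$

*Step 3: the cap is reached.* In this case the actual rule treats the first $\lfloor B/2\rfloor$ individuals of the uncapped run. By the bound on slow treatments, and (F) applied to the capped run, it saves

$$\gtrsim(1-\varepsilon)(1/2-\varepsilon)B\ge(\kappa-2\varepsilon)N\,\mathrm{OPT}.$$

*Step 4: the cap is not reached.* The two runs now coincide. The plan $\max\{\sigma^\star,\tau\}$ has cost at most $\beta$ and value $O_l$. Applied to everyone, the fitted plan would therefore save $\gtrsim NO_l$ individuals and make $\lesssim B$ requests. At most $X_l$ of those it would save are already treated.

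The independent coins halve both the savings and the requests, and at least $B/2$ of the budget remains. The total number saved is thus

$$\gtrsim X_e+X_l+\tfrac12(NO_l-X_l)_+\ \ge\ \kappa X_e+(1-\kappa)(X_e+X_l)+\kappa NO_l .$$

Use (4), (5), the identity $(1-\kappa)(1-\bar p)=\kappa$, and then (6). The right side is

$$\gtrsim(1-\varepsilon)\kappa\,(X_e+Z+NO_l)\gtrsim(1-\varepsilon)(1-2\varepsilon)\kappa N\,\mathrm{OPT}\ge(\kappa-2\varepsilon)N\,\mathrm{OPT}.$$

The number saved is nonnegative, so taking expectations proves the claim. Here $\theta$ depends only on $\varepsilon$, and so do all the constants. ∎
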